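\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\one}{\mathbf{1}}

\title{A Zero-Stake Proof of Anytime Validity\\
for Quadratic-Envelope E-Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A centered vector score with a predictable second-moment bound yields a
sequential test through products of quadratic-envelope factors and countable
mixtures of such products. The existing proof of validity shows that a mixture
is a supermartingale and then applies Ville's inequality. We prove the full
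theorem without either step. A zero stake makes the factor equal to one, so a
mixture frozen at its first crossing is another mixture of the same kind, and
the time-uniform bound becomes Markov's inequality at a fixed time. The
argument needs no maximal inequality, no optional stopping theorem and no
limit of conditional expectations. It handles single products, finite mixtures
and countable mixtures at once, and it extends to arbitrary mixing
distributions and to imperfectly centered scores.
\end{abstract}

\section{Introduction}

A test that is monitored continuously must control the probability that its
statistic ever becomes large. \citet[Theorem~1]{zabolotnii2026} provides such
control for a vector score of unbounded range, using only its first two
conditional moments. That theorem underlies the paper's confidence sequences
for a location parameter, and it is the result we reprove.

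The original proof has three stages. A moment calculation shows that products
of the proposed factors are supermartingales. Linearity and conditional
monotone convergence transfer this property to finite and then to countable
mixtures. Ville's inequality, quoted from the literature, turns the
supermartingale property into a crossing bound.

We keep the first stage and replace the other two by one observation. The first
stage bounds the expected capital of \emph{every} predictable strategy, and
these include the strategies that cease to bet once a level has been exceeded.
The bound that optional stopping would supply has therefore already been
proved. Ceasing to bet is an old device, and we claim neither it nor the
theorem as new. Our contribution is to notice that here the device requires no
supporting lemma and makes the rest of the original argument unnecessary.

Section~\ref{sec:related} credits the ingredients, and
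Section~\ref{sec:proof} contains the statement and the whole proof.
Sections~\ref{sec:discussion} and~\ref{sec:limits} say what is simpler and what
is not. Section~\ref{sec:extensions} applies the argument in a wider setting.

\section{Relation to existing validity proofs}\label{sec:related}

The polynomial $1+u+u^2/2$ and the bound on its mean come from
\citet{catoni2012}. \citet[Lemma~8]{wang2023a} use them with predictable scalar
stakes, and a denominator that is polynomial rather than exponential appears in
\citet[Lemma~3]{wang2023b}. The vector calculation \eqref{eq:step} below is
that of \citet{zabolotnii2026}. All three sequential papers conclude by Ville's
inequality. For general conditional constraints,
\citet[Lemmas~2 and~3]{clerico2026} validates products of affine factors by a
one-step bound followed by Doob's optional stopping theorem.

The shortest proofs of Ville's inequality that we know combine Markov's
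inequality with optional stopping; see \citet[Section~6.1]{howard2020} and
\citet[Section~4.1]{ramdas2023}. We know of no proof of the present theorem
simpler than the original one completed in this way, and we take that as the
benchmark.

The gambler who quits on reaching a target belongs to the tradition of
\citet{ville1939} and is standard in game-theoretic probability
\citep{shafer2019}. The same idea gives the textbook proof of optional
stopping: one first shows that bounded nonnegative predictable transforms
preserve supermartingales, and then chooses stakes in $\{0,1\}$
\citep[Chapter~10]{williams1991}. We put the zero--one switch inside the
quadratic factor, where the hypotheses already allow it, so no result on
transforms is needed.

\section{Validity by zero stakes}\label{sec:proof}

Fix a filtration $(\cF_t)_{t\geq0}$, and call a quantity indexed by $t$
predictable if it is $\cF_{t-1}$-measurable. The scores $\phi_t\in\R^d$ are
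adapted and square-integrable, and the matrices $\Fbar_t$ are predictable and
positive semidefinite. Each law $P$ in the null class $\cH_0$ obeys
\begin{equation}\label{eq:null}
 \E_P(\phi_t\mid\cF_{t-1})=0,
 \qquad
 \E_P(\phi_t\phi_t^\top\mid\cF_{t-1})\preceq\Fbar_t .
\end{equation}
A \emph{strategy} is a predictable sequence of stakes $\lambda_t\in\R^d$, not
necessarily bounded. If the entries of $\lambda_t$ or $\Fbar_t$ are finite only
almost surely, redefine that vector or matrix as zero on the predictable null
event where finiteness fails. With $h_t=\lambda_t^\top\phi_t$ and
$v_t=\lambda_t^\top\Fbar_t\lambda_t\in[0,\infty)$, put
\[
 q(u)=1+u+\frac{u^2}{2},
 \qquad
 E_t(\lambda_t)=\frac{q(h_t)}{1+v_t/2},
 \qquad
 M_n=\prod_{t=1}^nE_t(\lambda_t),
 \qquad M_0=1 .
\]
A \emph{mixture} is a process $W_n=\sum_kw_kM_n^{(k)}\in[0,\infty]$ formed from
finitely or countably many strategies $\lambda^{(k)}$ and constants $w_k\geq0$
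with $\sum_kw_k=1$. A single product is a mixture with one component.

As usual, conditional expectations of nonnegative variables are taken in
$[0,\infty]$, so nonnegative predictable multipliers can be taken outside them
without any integrability condition.

\begin{theorem}[\citealp{zabolotnii2026}, Theorem~1]\label{thm:main}
Let $P\in\cH_0$. For every strategy,
$\E_P\{E_t(\lambda_t)\mid\cF_{t-1}\}\leq1$ and $(M_n)$ is a nonnegative
supermartingale. For every mixture $W$, in particular for $W=M$, and every
$\alpha>0$,
\begin{equation}\label{eq:cross}
 \Pp_P\Bigl(\sup_{n\geq1}W_n\geq1/\alpha\Bigr)\leq\alpha .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Fixed time.} We have $2q(u)=1+(1+u)^2>0$, and \eqref{eq:null} gives
\begin{equation}\label{eq:step}
 \E_P\{q(h_t)\mid\cF_{t-1}\}
 =1+\tfrac12\lambda_t^\top\E_P(\phi_t\phi_t^\top\mid\cF_{t-1})\lambda_t
 \leq1+v_t/2 .
\end{equation}
(For unbounded stakes, divide $q(h_t)$ by $1+\|\lambda_t\|^2$, which leaves a
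quadratic in $\phi_t$ with bounded predictable coefficients, and multiply back
after conditioning.) Hence $\E_P\{E_t(\lambda_t)\mid\cF_{t-1}\}\leq1$ and
$\E_P(M_t\mid\cF_{t-1})\leq M_{t-1}$. By induction $\E_PM_n\leq1$, so $M$ is an
integrable supermartingale. Summing nonnegative terms,
\begin{equation}\label{eq:fixed}
 \E_PW_n\leq1\qquad\text{for every mixture $W$ and every $n$.}
\end{equation}

\emph{All times.} Given a mixture $W$ and $0<c<1/\alpha$, let $W'$ be the
mixture with the same weights and the predictable stakes
\[
 \lambda_t^{(k)}\,\one\{W_s\leq c\text{ for all }1\leq s<t\}.
\]
Since $E_t(0)=1$, the process $W'$ agrees with $W$ up to and including the first
time $s\geq1$ at which $W_s>c$, and is constant afterwards. Markov's inequality
and \eqref{eq:fixed}, applied to $W'$, give
\[
 \Pp_P\Bigl(\max_{1\leq s\leq n}W_s>c\Bigr)=\Pp_P(W'_n>c)\leq1/c .
\]
The events on the left increase to $\{\sup_{s\geq1}W_s>c\}$, which contains the
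event in \eqref{eq:cross}. Let $c\uparrow1/\alpha$.
\end{proof}

Because $P$ is arbitrary, \eqref{eq:cross} also bounds the supremum over
$\cH_0$. The auxiliary level $c$ takes care of paths whose supremum equals
$1/\alpha$ without being attained.

All components are switched off together, at the crossing time of the mixture.
The new stakes thus depend on the data even when the original ones are
constant, and this is why \eqref{eq:fixed} is needed for every mixture. A
fixed-time bound for one process would not suffice: independent standard
exponential variables have mean one and an almost surely infinite supremum.

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:steps} lists what each proof uses when both start from the basic
rules of expectation and conditional expectation.

\begin{table}[ht]
\centering
\caption{Steps in the original proof, completed by the usual proof of Ville's
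inequality, and in the proof of Section~\ref{sec:proof}.}
\label{tab:steps}
\small
\begin{tabular}{lll}
\toprule
Step & Original proof & Present proof\\
\midrule
One factor and one product & moment bound, induction & the same\\
Finite mixtures & conditional linearity & no separate step\\
Countable mixtures & conditional monotone convergence & sum of ordinary means\\
Mean of the frozen process & optional stopping theorem & $E_t(0)=1$\\
Crossing probability & Markov's inequality, limits & the same\\
\bottomrule
\end{tabular}
\end{table}

The benchmark runs through time twice, once to bound the mean of the product
and once, inside optional stopping, to bound the mean of the stopped process.
For the second pass it must know that the mixture is a supermartingale. Proving
Ville's inequality by a direct telescoping sum avoids the name of the optional
stopping theorem but retains both that pass and that prerequisite. The present
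proof has a single induction and never takes a conditional expectation of a
mixture or of a stopped process.

The one calculation that remains, \eqref{eq:step}, is itself an assertion of the
theorem, and it merely rewrites the hypothesis. To see this, let $b_t$ and $S_t$
be the first and second conditional moments of $\phi_t$. The one-step bound for
a constant stake $\lambda$ reads
$\lambda^\top b_t+\lambda^\top(S_t-\Fbar_t)\lambda/2\leq0$. If this holds almost
surely for each rational $\lambda$, then by continuity it holds for all
$\lambda$ outside one null set. Taking $\lambda=\epsilon b_t$, dividing by
$\epsilon$ and letting $\epsilon\downarrow0$ forces $b_t=0$, and then
$S_t\preceq\Fbar_t$.

\section{Limitations}\label{sec:limits}

The original proof is already brief, and the saving is correspondingly modest.
If Ville's inequality is counted as free, the original occupies fewer printed
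lines than ours. Our claim is that the complete argument has fewer steps and
fewer prerequisites. The one-step calculation is unchanged, apart from the
explicit treatment of unbounded stakes.

The argument relies on a family of strategies that contains a neutral bet and
permits switching to it on any predictable event. It is not offered as a new
proof of Ville's inequality for general supermartingales. The growth, width and
calibration results of \citet{zabolotnii2026} are separate statements that we do
not revisit.

\section{Extensions}\label{sec:extensions}

Neither countability of the mixture nor exact centering is essential. For
square-integrable scores, the next statement includes the validity of the
centering-robust factor of \citet[Proposition~1]{zabolotnii2026}. It also
records the bound at stopping times that defines an e-process.

\begin{proposition}[General mixtures with centering error]\label{prop:general}
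Let $P$ satisfy the second condition in \eqref{eq:null}, and let
$(K,\mathcal K,\pi)$ be a probability space. Let $\lambda_t(k)\in\R^d$ and
$\rho_t(k)\in(-\infty,1/2]$ be $\mathcal K\otimes\cF_{t-1}$-measurable, with
$\lambda_t(k)^\top\E_P(\phi_t\mid\cF_{t-1})\leq\rho_t(k)$ almost surely for each
$k$ and $t$. Define $h_t(k)$ and $v_t(k)$ from $\lambda_t(k)$ as before, and put
\[
 W_n=\int_K\prod_{t=1}^n\frac{q\{h_t(k)\}-\rho_t(k)}{1+v_t(k)/2}\,\pi(dk).
\]
Then $\E_PW_{\tau\wedge n}\leq1$ for every stopping time $\tau$ and every $n$,
and \eqref{eq:cross} holds.
\end{proposition}

\begin{proof}
Each numerator is nonnegative because $q\geq1/2$. Its conditional mean is at
most $1+v_t(k)/2$ by the expansion used in \eqref{eq:step}, now with the divisor
$1+\|\lambda_t(k)\|^2+|\rho_t(k)|$. Every product therefore has mean at most
one, and Tonelli's theorem shows that $W$ is adapted with $\E_PW_n\leq1$.

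Multiply both $\lambda_t(k)$ and $\rho_t(k)$ by the predictable indicator
$\one\{t\leq\tau\}$. The hypotheses still hold and the factors after $\tau$
become one, so the resulting process is $W_{\tau\wedge n}$. The bound just
proved gives $\E_PW_{\tau\wedge n}\leq1$. With $\tau=\inf\{s\geq1:W_s>c\}$,
Markov's inequality yields $\Pp_P(\tau\leq n)\leq1/c$. Let $n\to\infty$ and then
$c\uparrow1/\alpha$.
\end{proof}

\section{Conclusion}

Mixtures of quadratic-envelope products have mean at most one at each fixed
time, and freezing such a mixture produces another one. These two facts and
Markov's inequality give the full time-uniform guarantee.

\end{document}
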